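# Minimax risks for distributed estimation of a background beyond squared error loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—A real background parameter is observed by sensors, each of which sees it corrupted by the sum of a subset of independent noise sources with known laws. For sources of finite variance, Madiman, Barron, Kagan and Yu proved that the minimax mean squared error is fractionally superadditive in the subset. We extend this theorem to other losses, for every sample size and without moment assumptions. For $0<p\le2$, the squared minimax $L^p$ error is fractionally superadditive up to the factor $\max(2,p+1)^{1-2/p}$, which is 1 for squared error. For absolute error the factor is $1/2$. This is best possible, and the inequality contains Szarek's sharp Khintchine inequality. For symmetric sources, the risk itself is fractionally superadditive under every loss whose derivative is convex and vanishes at zero. Finally, at any positive risk level below half the supremum of the loss, we determine the monotone losses and the exponents for which a power of the minimax error scale is fractionally superadditive up to a constant.**

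***Index Terms*—Distributed estimation, location parameter, minimax risk, absolute error, Khintchine inequality.**

## I. Introduction

Suppose that a network of receivers is to measure a constant signal level in the presence of interference. Each receiver is exposed to the interferers near it, and neighboring receivers share some of them. Interference is often impulsive, and its variance may be infinite or dominated by rare bursts. The accuracy of a receiver is then better described by its mean absolute error, or by the length of a confidence interval, than by its mean squared error. One would like to know how these measures of accuracy deteriorate as noise sources accumulate.

For squared error and sources of finite variance, Madiman, Barron, Kagan and Yu [12] gave an answer valid for every sample size. A sensor exposed to all the sources has a minimax risk at least as large as the weighted sum of the risks of sensors exposed to subsets, provided that each source receives total weight one. Their proof expresses the Pitman estimator through an orthogonal projection, and so is tied to quadratic loss.

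Our purpose is to prove such inequalities for other losses and for arbitrary independent sources. When the subsets are disjoint, one can condition on the residuals of all the sensors and appeal to classical inequalities for sums of independent variables, such as those of [13], [14]. This reduction is lost when the subsets overlap. Instead, we map the error of the fully exposed sensor nonlinearly into a Hilbert space, where orthogonality is available. We then turn conditional expectations in that space back into estimators for the other sensors.

Section II states the results and compares them with earlier work. Section III proves the inequalities and examines their constants. Section IV treats network design and resource allocation.

## II. Main Results

We use the model of [12], with its moment assumption removed and its loss left free. Write $[N]=\{1,\dots,N\}$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^T$.

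1) The sources $X_1,\dots,X_N$ are independent random vectors in $\mathbb R^T$. Their laws are known and otherwise arbitrary.

2) For nonempty $s\subset[N]$, the $s$-sensor observes $Y_s=\theta\mathbf 1+X_s$, where $X_s=\sum_{i\in s}X_i$ and $\theta\in\mathbb R$ is unknown.

3) A *loss* is a nondecreasing, left-continuous function $\ell:[0,\infty)\to[0,\infty)$ with $\ell(0)=\ell(0+)=0$.

The minimax risk of the $s$-sensor is
$$R_\ell(s)=\inf_{\delta}\sup_\theta\mathbb E\,\ell(|\delta(Y_s)-\theta|)\in[0,\infty].$$
For $\ell(x)=x^p$ we call $\rho_p(s)=R_\ell(s)^{1/p}$ the minimax $L^p$ error.

Throughout, $\beta$ is a *fractional partition*: a family of positive weights on a collection $\mathcal C$ of nonempty subsets, with $\sum_{s\ni i}\beta(s)=1$ for all $i\in[N]$. Sums over $s$ run over $\mathcal C$. For example, if each index lies in exactly $k$ sets of $\mathcal C$, one may take $\beta=1/k$. All results hold for every $N$ and $T$.

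**Theorem 1** [Absolute and $L^p$ error]. *For $0<p\le2$,*
$$\rho_p([N])^2\ \ge\ \kappa_p\sum_s\beta(s)\rho_p(s)^2,\qquad \kappa_p=\max(2,p+1)^{1-2/p}.$$
*In particular $\kappa_2=1$, and the minimax mean absolute errors satisfy*
$$\rho_1([N])^2\ \ge\ \frac12\sum_s\beta(s)\rho_1(s)^2.\tag{1}$$
*The constant $1/2$ is best possible. For $1<p<2$, the best constant lies between $\kappa_p$ and $1.09\,\kappa_p$.*

The case $p=2$ with finite covariance matrices is the main result of [12] (Theorems 1 and 4 there). It extended Kagan's inequality [5] for disjoint sets and i.i.d. samples. Madiman [10] interpreted it in terms of cooperative games. Kagan, Yu, Barron and Madiman [6] studied equality cases, vector parameters and polynomial estimators. The superadditivity inequalities of these papers concern variances, and we know of no earlier version for overlapping sets under a non-quadratic loss.

Inequality (1) is already substantial for singleton sensors. If $X_i=a_i\varepsilon_i\mathbf 1$ with independent fair signs $\varepsilon_i$, it reads
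$$\Big(\mathbb E\Big|\sum_i a_i\varepsilon_i\Big|\Big)^2\ge\frac12\sum_i a_i^2 .$$
This is Szarek's theorem [14], of which other proofs appear in [4], [8], [15]. Our argument does not use it.

For losses that grow faster than the square, one can compare the risks themselves.

**Theorem 2** [Losses with convex derivative]. *Let $\ell$ be a continuously differentiable loss with $\ell'$ convex and $\ell'(0)=0$. If each $X_i$ has the same law as $-X_i$, then*
$$R_\ell([N])\ge\sum_s\beta(s)R_\ell(s).$$
*For arbitrary sources, the inequality holds with $\ell$ replaced on the right by $x\mapsto4\ell(x/2)$.*

Thus for symmetric sources the inequality of [12] holds unchanged for $x^p$ with $p\ge2$, and for $\cosh x-1$. For arbitrary sources it holds for $x^p$, $p\ge2$, with the factor $2^{2-p}$. Remark 2 shows that exponential decay in $p$ cannot be avoided.

A general loss is not homogeneous, so we measure accuracy by the scale at which a prescribed risk $b$ can be achieved:
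$$\sigma(s)=\inf\{\sigma>0:\ R_{\ell(\cdot/\sigma)}(s)\le b\},\qquad\inf\emptyset=\infty.$$
For $\ell(x)=x^p$ and $b=1$, this is $\rho_p(s)$. For $\ell(x)=1_{\{x>1\}}$, it is the minimax half-length of a fixed-width confidence interval with coverage $1-b$.

**Theorem 3** [Arbitrary losses]. *Let $\ell$ be a loss, let $0<2b<\sup\ell$, and let $q>0$. The following are equivalent.*

*(i) There is $c>0$ such that, for all $N$, $T$, sources and fractional partitions,*
$$\sigma([N])^q\ge c\sum_s\beta(s)\sigma(s)^q.$$

*(ii) We have $q\ge2$, and there is $A<\infty$ such that*
$$\ell(\lambda x)\le A\lambda^q(1+\ell(x))\qquad(\lambda\ge1,\ x\ge0).\tag{2}$$

The exponent $q=2$ therefore works for Huber's loss and for every bounded loss. In particular, it works for confidence intervals with coverage above $1/2$. For $x^p$ the valid exponents are exactly $q\ge\max(2,p)$, so the powers of $\rho_p$ in Theorems 1 and 2 cannot be lowered.

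The design and allocation theorems of [12] extend accordingly.

**Theorem 4** [Hierarchy and resource allocation]. *Let $(J,\kappa)$ be $(\rho_p^2,\kappa_p)$ as in Theorem 1, or $(R_\ell,1)$ as in Theorem 2 with symmetric sources, or $(\sigma^q,c)$ when the conditions of Theorem 3 hold. Suppose that $J([N])<\infty$.*

*(a) If $A_k$ is the average of $J(s)/k$ over all sets of size $k$, then $A_m\ge\kappa A_k$ for $1\le k\le m\le N$.*

*(b) There are permissions $V_1,\dots,V_N\ge0$ with $\sum_{i\in s}V_i\ge J(s)$ for every nonempty $s\subset[N]$, and $\sum_iV_i\le J([N])/\kappa$.*

*For absolute error, $\kappa=1/2$ is best possible in both statements.*

## III. Relations between minimax risks for general losses

### A. Three general lemmas

Call a Borel function $f:\mathbb R^T\to\mathbb R$ *equivariant* if $f(y+t\mathbf 1)=f(y)+t$ for all $y$ and $t$. The first lemma is a form of the Hunt–Stein theorem (see [3], [7]). We prove it because we assume neither moments nor densities.

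We use a standard fact [1, Propositions 7.47 and 7.50]. If $H(u,a)$ is an extended-real Borel function on a product of Euclidean spaces, then $\inf_aH(u,a)$ is universally measurable. If also $H\ge0$, then $\epsilon$-minimizers can be chosen universally measurably in $u$. Such functions agree with Borel functions almost everywhere under any given probability law.

**Lemma 1.** *For every loss, $R_\ell(s)=\inf_f\mathbb E\,\ell(|f(X_s)|)$, the infimum being over equivariant $f$. Consequently $R_\ell(s)\le R_\ell([N])$.*

*Proof:* Let $Z$ be the first coordinate of $X_s$ and let $U=X_s-Z\mathbf 1$. The observation is equivalent to $(Z+\theta,U)$, and the equivariant estimators are those with error $Z-a(U)$. For $m\le\infty$, use a regular conditional law to define
$$H_m(u,a)=\mathbb E\big[\ell(|Z-a|)1_{\{|Z|\le m\}}\,\big|\,U=u\big],\qquad h_m(u)=\inf_aH_m(u,a).$$
By measurable selection, the infimum in the lemma equals $\mathbb Eh_\infty(U)$. It is at least $R_\ell(s)$, since equivariant estimators have constant risk.

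For any estimator $\delta$ and finite $n>m$, the substitution $z=Z+\theta$ gives
$$\int_{-n}^n\mathbb E\,\ell(|\delta(Z+\theta,U)-\theta|)\,d\theta\ge\int_{m-n}^{n-m}\mathbb EH_m\big(U,z-\delta(z,U)\big)\,dz\ge2(n-m)\,\mathbb Eh_m(U).$$
Dividing by $2n$ and letting $n\to\infty$ shows that $R_\ell(s)\ge\mathbb Eh_m(U)$.

Set $\ell(\infty)=\sup\ell$. By Fatou's lemma, $H_m(u,\cdot)$ is lower semicontinuous on the compact set $[-\infty,\infty]$, and its minimum there is still $h_m(u)$. These functions increase to $H_\infty(u,\cdot)$, so $h_m\uparrow h_\infty$. Monotone convergence proves the first claim.

For the second, $y\mapsto f(y+x)$ is equivariant for each fixed $x$. Average its risk over the law of $x=X_{s^c}$. ∎

Let $\mathbb E_s$ denote conditional expectation given $(X_i)_{i\in s}$. For a random element $\Psi$ of a separable Hilbert space, put $\operatorname{var}\Psi=\mathbb E\|\Psi-\mathbb E\Psi\|^2$. The next lemma is the dual form of the variance drop lemma of Madiman and Barron [11].

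**Lemma 2.** *If $\Psi$ is a square-integrable function of the sources, then $\sum_s\beta(s)\operatorname{var}(\mathbb E_s\Psi)\le\operatorname{var}\Psi$.*

*Proof:* Take the orthogonal Hoeffding decomposition $\Psi=\sum_{a\subset[N]}\Psi_a$ (see [2]), coordinate by coordinate. Then $\operatorname{var}(\mathbb E_s\Psi)=\sum_{\emptyset\ne a\subset s}\mathbb E\|\Psi_a\|^2$. For nonempty $a$ we have $\sum_{s\supset a}\beta(s)\le1$. ∎

The third lemma produces an estimator as a common point of pairwise intersecting intervals, a device familiar from Lepski's method [9].

**Lemma 3.** *Let $r:\mathbb R^T\to[0,\infty]$ be Borel, with $r(X_s)<\infty$ almost surely. Suppose that*
$$t\le r(y)+r(y+t\mathbf 1)\qquad(y\in\mathbb R^T,\ t>0).\tag{3}$$
*Then $R_\ell(s)\le\mathbb E\,\ell(r(X_s))$ for every loss $\ell$.*

*Proof:* Put $g(y)=\sup_{t\in\mathbb R}\{t-r(y-t\mathbf 1)\}$. Taking $t=0$ gives $g\ge-r$, and (3) gives $g\le r$. Moreover $g$ is universally measurable, and $g(y)=y_1+g(y-y_1\mathbf 1)$. Replace the last term by a finite Borel function of $y-y_1\mathbf 1$ that agrees with it almost surely at $y=X_s$. The resulting estimator is equivariant, and its absolute error is at most $r(X_s)$ almost surely. ∎

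### B. Absolute and $L^p$ error

In this subsection $0<p<2$ and $\gamma=1/p-1/2$. For $w\ne0$, define $\Phi(w)\in L^2((0,\infty),z^{1-p}dz)$ by
$$\Phi(w)(z)=\frac{\sqrt{4-p^2}}{p}\cdot\frac{(|w|^p-z^p)_+}{w},$$
and put $\Phi(0)=0$. The map $\Phi$ is odd. For $0<w\le a$,
$$\begin{aligned}\langle\Phi(w),\Phi(a)\rangle&=\frac{4-p^2}{p^2wa}\int_0^w(w^p-z^p)(a^p-z^p)z^{1-p}\,dz\\&=(1+\gamma)a^{p-1}w-\gamma\,\frac{w^{p+1}}a.\end{aligned}\tag{4}$$
In particular $\|\Phi(w)\|^2=|w|^p$, and $\Phi$ is continuous.

For a real random variable $V$ with $\mathbb E|V|^p<\infty$, and for $t>0$, write
$$M_0=\mathbb E|V|^p,\qquad M_1=\mathbb E|V+t|^p,\qquad\bar M=\int_0^1\mathbb E|V+\xi t|^p\,d\xi>0.$$
The key property of $\Phi$ is that its mean detects a translation, whatever the law of $V$.

**Lemma 4.** $\ t\le\big((p+1)\bar M\big)^\gamma\,\|\mathbb E\Phi(V+t)-\mathbb E\Phi(V)\|$.

*Proof:* For $a>0$ let $k(w)=a^{1-p}\langle\Phi(w),\Phi(a)\rangle$. By (4), with $x=|w|/a$,
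$$k'(w)=\begin{cases}1+\gamma-\gamma(p+1)x^p,&x\le1,\\(1+\gamma)(p-1)x^{p-2}+\gamma x^{-2},&x\ge1.\end{cases}$$
Both expressions equal $p/2$ at $x=1$. Since $(1+\gamma)(2-p)=\gamma(2+p)$, the second minus the first has derivative
$$\gamma x^{-3}\big[p(p+1)x^p(x^2-1)+2(x^p-1)\big],$$
which is nonnegative for $x\ge1$. Hence
$$k'(w)\ge1+\gamma-\gamma(p+1)|w|^p/a^p\qquad\text{for all real }w.$$
Choose $a^p=(p+1)\bar M$. Integrating from $V$ to $V+t$ and taking expectations gives $\mathbb Ek(V+t)-\mathbb Ek(V)\ge t$. By the Cauchy–Schwarz inequality, the left side is at most $a^{1-p/2}\|\mathbb E\Phi(V+t)-\mathbb E\Phi(V)\|$. ∎

To obtain (3), we must split this bound into contributions from the two endpoints.

**Lemma 5.** *Let $\eta=\min(1,(p+1)/2)$. For $d_0,d_1\ge0$ and $\lambda>0$,*
$$(d_0+d_1)(\eta\bar M)^\gamma\le\sum_{j=0}^1\Big[\frac p2\lambda^{p-2}d_j^2+\Big(1-\frac p2\Big)\lambda^pM_j\Big]^{1/p}.$$

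*Proof:* Replacing $(d_j,V,t)$ by $(\lambda^{p/2-1}d_j,\lambda V,\lambda t)$ leaves the left side unchanged, so we may take $\lambda=1$. By continuity we may assume $d_0,d_1>0$. Call the terms on the right $r_0$ and $r_1$, and put $L=r_0+r_1$.

Let $(u,v)=(r_0/L,r_1/L)$ if $p>1$, and $u=v=1/2$ if $p\le1$. Then
$$L^p\ge u^{1-p}r_0^p+v^{1-p}r_1^p.\tag{5}$$
This is an identity in the first case and follows from concavity in the second. Put $S=u^{p-1}+v^{p-1}$. We claim that, for all real $x$ and $y$,
$$\eta S^{p/(2-p)}I\le u^{1-p}|x|^p+v^{1-p}|y|^p,\qquad I=\int_0^1|(1-\xi)x+\xi y|^p\,d\xi.\tag{6}$$

Granting (6), apply it at $(x,y)=(V,V+t)$ and take expectations. The Cauchy–Schwarz inequality also gives $u^{1-p}d_0^2+v^{1-p}d_1^2\ge(d_0+d_1)^2/S$. Thus (5) and the weighted arithmetic–geometric mean inequality yield
$$L^p\ge\frac p2\,\frac{(d_0+d_1)^2}S+\Big(1-\frac p2\Big)S^{p/(2-p)}\eta\bar M\ge(d_0+d_1)^p(\eta\bar M)^{1-p/2},$$
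which is the lemma.

For $p\le1$, (6) says that $(p+1)I\le|x|^p+|y|^p$. This is clear if $x=y$. Otherwise we may assume by symmetry that $y\ge|x|$ and $y>x$. Then
$$|x|^p+|y|^p-(p+1)I=\frac{y|x|^p-xy^p}{y-x}\ge0.$$

For $p>1$, put $\alpha=p-1\in(0,1)$. It suffices to treat $x,y\ge0$. For any $\mu>0$, convexity gives
$$((1-\xi)x+\xi y)^p\le(1-\xi+\xi\mu)^\alpha\big((1-\xi)x^p+\xi\mu^{-\alpha}y^p\big).$$
Integrate, and apply Jensen's inequality to the concave power $\alpha$ under the densities $2(1-\xi)$ and $2\xi$. This gives
$$I\le\frac12\Big(\frac{2+\mu}3\Big)^\alpha x^p+\frac12\Big(\frac{2+1/\mu}3\Big)^\alpha y^p.$$

Let $\Delta=u-v$ and $z=1+\frac12\sqrt{1+3\Delta^2}$. Then $(z-2u)(z-2v)=uv$, and both factors are positive. The choice $\mu=(z-2u)/u$ makes $2+\mu=z/u$ and $2+1/\mu=z/v$. Since $z/3\le\frac12(1+\Delta^2/2)$, we obtain
$$I\le2^{-p}e^{\alpha\Delta^2/2}\big(u^{-\alpha}x^p+v^{-\alpha}y^p\big).$$
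On the other hand, $\binom\alpha{2k}<0$ for $k\ge1$, so
$$S=2^{-\alpha}\big[(1+\Delta)^\alpha+(1-\Delta)^\alpha\big]\le2^{1-\alpha}\Big(1-\frac{\alpha(1-\alpha)}2\Delta^2\Big).$$
Therefore $S^{p/(2-p)}\le2^pe^{-p\alpha\Delta^2/2}$. Multiplying this by the bound on $I$ proves (6). ∎

*Proof of Theorem 1:* The case $p=2$ is the second assertion of Theorem 2 for $\ell(x)=x^2$, which is proved independently below. Let $p<2$, and assume $\rho_p([N])<\infty$. Take an equivariant $f$ such that $W=f(X_{[N]})$ has $m=\mathbb E|W|^p<\infty$.

Fix $s$ and $\lambda>0$. Put
$$V_y=f(y+X_{s^c}),\qquad M(y)=\mathbb E|V_y|^p,$$
and note that $V_{y+t\mathbf 1}=V_y+t$. Where $M(y)<\infty$, define $d(y)=\|\mathbb E\Phi(V_y)-\mathbb E\Phi(W)\|$ and
$$r(y)=\kappa_p^{-1/2}\Big[\frac p2\lambda^{p-2}d(y)^2+\Big(1-\frac p2\Big)\lambda^pM(y)\Big]^{1/p}.$$
Elsewhere set $r(y)=\infty$. Since $\kappa_p^{-1/2}=((p+1)/\eta)^\gamma$, Lemma 4, the triangle inequality and Lemma 5 together give (3).

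By independence, $\mathbb EM(X_s)=m$ and $\mathbb E\,d(X_s)^2=v_s$, where $v_s=\operatorname{var}(\mathbb E_s\Phi(W))$. Lemma 3 now shows that
$$\rho_p(s)^p\le\kappa_p^{-p/2}\inf_{\lambda>0}\Big[\frac p2\lambda^{p-2}v_s+\Big(1-\frac p2\Big)\lambda^pm\Big]=\kappa_p^{-p/2}v_s^{p/2}m^{1-p/2}.$$
By Lemma 2, $\sum_s\beta(s)v_s\le\mathbb E\|\Phi(W)\|^2=m$. Hence
$$\kappa_p\sum_s\beta(s)\rho_p(s)^2\le m^{2/p}.$$
Taking the infimum over $f$ and using Lemma 1 proves the inequality.

For the assertions about constants, take $N=2$ and $X_i=\varepsilon_i\mathbf 1$, with singleton sensors. For $p\ge1$ we have $\rho_p(\{i\})=1$ and $\rho_p([2])^p=2^{p-1}$. Thus no constant can exceed $2^{1-2/p}$, which is $1/2$ at $p=1$. For $1<p<2$,
$$\log\frac{2^{1-2/p}}{\kappa_p}=\frac{2-p}p\log\frac{p+1}2\le\frac{(2-p)(p-1)}{2p}\le\frac32-\sqrt2<\log1.09.\qquad∎$$

*Remark 1:* For $p<1$ the same example has $\rho_p(\{i\})^p=\rho_p([2])^p=2^{p-1}$, so the best constant is at most $1/2$. We do not determine the best constant for $p\in(0,1)\cup(1,2)$.

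### C. Losses with convex derivative

Here it suffices to truncate at every level, as in real interpolation between $L^2$ and $L^\infty$.

*Proof of Theorem 2:* Define a measure $\nu$ on $[0,\infty)$ by $\nu([0,a])=\ell''_+(a)/2$, where $\ell''_+$ is the right derivative of $\ell'$. Then
$$\ell(x)=\int(x-a)_+^2\,\nu(da),\qquad4\ell(x/2)=\int(x-2a)_+^2\,\nu(da).$$
We may assume that $\nu\ne0$ and $R_\ell([N])<\infty$. Let $f$ be equivariant with finite risk, so that $W=f(X_{[N]})$ is square-integrable.

The function $y\mapsto\mathbb Ef(y+X_{s^c})-\mathbb EW$ is defined on a set that contains $X_s$ almost surely and is invariant under shifts along $\mathbf 1$. Extend it by $y_1$ elsewhere. This is an equivariant estimator for the $s$-sensor, with error $W_s=\mathbb E_sW-\mathbb EW$.

Let $\psi_a(w)=\operatorname{sgn}(w)(|w|-a)_+$. Since $|w-\psi_a(w)|\le a$,
$$|W_s|\le2a+|\mathbb E_s\psi_a(W)-\mathbb E\psi_a(W)|.\tag{7}$$
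Lemma 2 therefore gives
$$\sum_s\beta(s)\,\mathbb E(|W_s|-2a)_+^2\le\mathbb E(|W|-a)_+^2.$$
Integrate against $\nu$ and use Lemma 1 to obtain the assertion for arbitrary sources.

If the sources are symmetric, replace $f(y)$ by $(f(y)-f(-y))/2$. This is equivariant, and by convexity its risk is no larger. Now $W$ is symmetric, so $W-\psi_a(W)$ has mean zero. Thus (7) holds with $a$ in place of $2a$, and the same argument finishes the proof. ∎

*Remark 2:* For $x^p$ with $p>2$, the first assertion fails without symmetry. Take $T=1$ and Bernoulli($\epsilon$) sources. As $\epsilon\to0$, each has risk
$$h(\epsilon)=\epsilon\Big[1+\Big(\frac\epsilon{1-\epsilon}\Big)^{1/(p-1)}\Big]^{1-p}=\epsilon-(p-1+o(1))\epsilon^{p/(p-1)}.$$
The sum of two has risk $h(2\epsilon)+O(\epsilon^2)$, which is less than $2h(\epsilon)$ for small $\epsilon$.

Next take $N$ such sources, with $\epsilon=\mu/N$ and $\mu=3^{-p}$. Then $Nh(\epsilon)\to\mu$, while
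$$\mathbb E|X_{[N]}-\tfrac14|^p\le4^{-p}+\sum_{k\ge1}\frac{\mu^k}{k!}(k-\tfrac14)^p\le e\,(3/4)^p\mu,$$
because $k-\frac14\le\frac34\cdot3^{k-1}$. So the best factor for arbitrary sources lies between $2^{2-p}$ and $e(3/4)^p$. We do not determine it.

### D. Arbitrary losses

We treat small and large errors separately, as is customary for sums of independent variables.

*Proof of Theorem 3:* Fix $b'>b$ and $\tau>0$ such that $\alpha=b'/\ell(\tau)<1/2$.

*(ii) implies (i).* The constants $C_j$ below depend only on $\ell$, $b$ and $q$. Multiplying the sources by a positive number multiplies every $\sigma(s)$ by that number. It therefore suffices to bound $\sum_s\beta(s)\sigma(s)^q$ by such a constant whenever $\sigma([N])<1$.

In that case Lemma 1 gives $\sigma(s)<1$ for all $s$. It also gives an equivariant $f$ for which $W=f(X_{[N]})$ satisfies $\mathbb E\ell(|W|)\le b'$. In particular, $\mathbb P(|W|>\tau)\le\alpha$.

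Fix $s$, let $V_y=f(y+X_{s^c})$, and let $\chi(w)=\max(-3\tau,\min(w,3\tau))$. Define
$$Q_s(y)=\inf\{x\ge0:\mathbb P(|V_y|\le x)>1/2\},$$
$$r_s(y)=\begin{cases}2|\mathbb E\chi(V_y)-\mathbb E\chi(W)|,&Q_s(y)\le\tau,\\2Q_s(y),&Q_s(y)>\tau.\end{cases}$$

We check (3). Two events of probability greater than $1/2$ intersect, so $t\le Q_s(y)+Q_s(y+t\mathbf 1)$. If the larger of these two terms exceeds $\tau$, then (3) follows. Otherwise $t\le2\tau$ and $\mathbb P(|V_y|\le\tau)\ge1/2$. As $\chi$ is nondecreasing, this gives $\mathbb E\chi(V_y+t)-\mathbb E\chi(V_y)\ge t/2$, and (3) follows from the triangle inequality.

From now on, $Q_s$ and $r_s$ are evaluated at $X_s$. Lemma 2 gives
$$\sum_s\beta(s)\,\mathbb E[r_s^2;\,Q_s\le\tau]\le36\tau^2.\tag{8}$$
If $Q_s>x$, then $\mathbb E_s1_{\{|W|>x\}}\ge1/2$. Chebyshev's inequality and Lemma 2 therefore give
$$\sum_s\beta(s)\,\mathbb P(Q_s>x)\le(1/2-\alpha)^{-2}\,\mathbb P(|W|>x)\qquad(x\ge\tau).$$
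For $z\ge0$, the set where $(1+\ell)1_{(\tau,\infty)}$ exceeds $z$ is empty or of the form $(x,\infty)$ with $x\ge\tau$. Integrating over $z$ yields
$$\sum_s\beta(s)\,\mathbb E[1+\ell(Q_s);\,Q_s>\tau]\le(1/2-\alpha)^{-2}(1+b').\tag{9}$$

Choose $x_0>0$ with $\ell(x_0)\le b/2$. Applying (2) at $x_0$ shows that $\ell(x)\le b/2+C_1x^q$ for all $x\ge0$. On $\{Q_s\le\tau\}$ we have $r_s\le12\tau$, and so $r_s^q\le(12\tau)^{q-2}r_s^2$. On $\{Q_s>\tau\}$ we have $\ell(\lambda r_s)\le A(2\lambda)^q(1+\ell(Q_s))$ for $\lambda\ge1$.

By Lemma 3, (8) and (9), there are thus numbers $e_s\ge0$ such that
$$R_{\ell(\lambda\cdot)}(s)\le b/2+\lambda^qe_s\quad(\lambda\ge1),\qquad\sum_s\beta(s)e_s\le C_2.$$
If $0<\sigma<\sigma(s)$, then $\lambda=1/\sigma>1$ and the risk on the left exceeds $b$. Hence $\sigma(s)^q\le2e_s/b$, which proves (i).

*(i) implies (ii).* We first show that, for some $K\ge1$,
$$1+\ell(2x)\le K(1+\ell(x))\qquad(x>0).\tag{10}$$
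Fix $n\ge3$ with $cn/2>2^q$. Index the sources by the edges $e$ of the complete graph on $n$ vertices. Let $s_v$ be the set of edges at the vertex $v$, with weight $\beta(s_v)=1/2$.

For $T$ large, choose vectors $a_{v,e},a'_{v,e}\in\mathbb R^T$, indexed by the pairs $v\in e$, such that
$$\sum_{e\ni v}a_{v,e}=x\mathbf 1\qquad\text{for each }v.$$
We require these $n$ relations to span all linear relations among the vectors modulo $\mathbb R\mathbf 1$. To arrange this, omit one $a_{v,e}$ for each $v$, take the remaining vectors linearly independent modulo $\mathbb R\mathbf 1$, and solve for the omitted ones. Let $X_e$ equal each of the four vectors $a'_{v,e}\pm a_{v,e}$, $v\in e$, with probability $\epsilon^{1/(n-1)}$, and zero otherwise. Here $0<\epsilon\le4^{1-n}$.

The observation of the fully exposed sensor reveals the coefficient of every $a'_{v,e}$, and hence the absolute value of the coefficient of $a_{v,e}$. For each $v$, it also reveals the coefficients of $(a_{v,e})_{e\ni v}$ up to a common additive constant. These coefficients are therefore determined, except on the event $E_v$ that they are all $+1$ or all $-1$.

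Each $E_v$ has probability $2\epsilon$. The events are disjoint, because any two vertices share an edge. Subtracting the known part of the noise leaves $\pm x\mathbf 1$ on their union and zero elsewhere. Thus $R_\ell([N])\le2n\epsilon\,\ell(x)$.

On the other hand, $X_{s_v}$ has two atoms of mass at least $\epsilon$ that differ by $2x\mathbf 1$. Any equivariant estimator errs by at least $x$ at one of them. Lemma 1 gives $R_{\ell(2\cdot)}(s_v)\ge\epsilon\,\ell(2x)$.

Take $\epsilon=\min(4^{1-n},b/(2n))/(1+\ell(x))$. Then $\sigma([N])\le1$, so (i) forces $\sigma(s_v)<1/2$ for some $v$. Hence $\epsilon\,\ell(2x)\le b$, which proves (10).

For the rest of the proof take $T=1$, identically distributed sources and singleton sensors. For standard Gaussian sources, $\sigma(\{1\})$ is positive because $\ell(\tau)>2b$. It is finite by dominated convergence, because (10) gives polynomial growth and $\ell(0+)=0$. Since $\sigma([N])=\sqrt N\sigma(\{1\})$, (i) forces $q\ge2$.

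Finally, choose $c_0\in(0,1]$ with $e^{Kc_0}-1\le b$. Given $\lambda\ge1$ and $x>0$, put
$$B=\frac{c_0\,\ell(\lambda x)}{4b(1+\ell(x))}.$$
To prove (2), it suffices to show that $B\le2\lambda^q/c$ whenever $B\ge1$. In that case let $N=\lfloor B\rfloor$ and $\epsilon=4b/\ell(\lambda x)\le1$. Let each source equal $\pm x$ with probability $\epsilon/2$ each, and zero otherwise.

As above, $R_{\ell(\lambda\cdot)}(\{i\})\ge\epsilon\,\ell(\lambda x)/2=2b$, so $\sigma(\{i\})\ge1/\lambda$. By (10), $\ell(jx)\le K^j(1+\ell(x))$ for $j\ge1$. Conditioning on the number of nonzero sources gives
$$\mathbb E\ell(|X_{[N]}|)\le(1+\ell(x))\sum_{j\ge1}\frac{(KN\epsilon)^j}{j!}\le e^{Kc_0}-1\le b,$$
where we used $N\epsilon\le c_0/(1+\ell(x))$. Thus $\sigma([N])\le1$, and (i) gives $B/2\le N\le\lambda^q/c$. ∎

## IV. Consequences for Design and Resource Allocation

To prove Theorem 4(a), fix a set $t$ of size $m$. Its subsets of size $k$, with weights $1/\binom{m-1}{k-1}$, form a fractional partition of $t$. Applying the relevant theorem to the sources in $t$ gives
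$$\frac{J(t)}m\ge\frac{\kappa}{\binom mk}\sum_{s\subset t,\ |s|=k}\frac{J(s)}k.$$
Averaging over $t$ yields $A_m\ge\kappa A_k$. The factor $\kappa$ is paid only once, however far apart $k$ and $m$ are.

For (b) we use the Bondareva–Shapley duality argument, as in [10] and [12]. Every $J(s)$ is finite by Lemma 1. Linear programming duality gives
$$\min\Big\{\sum_iV_i:\ \sum_{i\in s}V_i\ge J(s)\text{ for all nonempty }s\subset[N]\Big\}=\max_\beta\sum_s\beta(s)J(s),$$
where the maximum is over all fractional partitions. By Theorems 1–3, it is at most $J([N])/\kappa$. The singleton constraints make a minimizer nonnegative.

For absolute error and the two sources $X_i=\varepsilon_i\mathbf 1$, we have $J(\{1\})=J(\{2\})=J([2])=1$. Hence $A_2=A_1/2$, and every feasible allocation has $V_1+V_2\ge2J([2])$. This shows that $\kappa=1/2$ is sharp in both statements, and completes the proof of Theorem 4. ∎
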